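# Sharp Speed Limits for the Spectral Phase Transition of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the eigenvalues of the denoising operator of a diffusion model can depend on the noise level. Moreira et al. (2026) observed a phase transition in these eigenvalues on two image datasets. We show that, for every data distribution, the log-odds of each eigenvalue fall at least as fast as the log signal-to-noise ratio. Conversely, any finite family of ordered curves that obeys this limit strictly is matched exactly, at any finite set of noise levels, by eigenvalues of a compactly supported distribution. The leading nontrivial eigenvalue obeys stronger laws. For data with Poincaré constant $C$ and top principal variance $\rho$, it is at most $e^{-t/C}+4\rho/(C+t)$ at noise variance $t$. This is within a factor of five of the worst case, and exact as $\rho/C\to0$. It follows from a closed-form bound that strictly improves the known bound $C/(C+t)$ whenever $\rho<C$. For compactly supported data with no Poincaré assumption, the exponential term is replaced by one of order $t^{-2}$, and this exponent is optimal.

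## 1. Introduction

A diffusion model destroys the features of its data at different rates. The eigenvalues of $T_tT_t^*$, where $T_t$ is conditional expectation given the noisy sample, record how much of each feature remains. Moreira et al. (2026) learn the corresponding eigenfunctions and use them for guidance. On CIFAR-10 and CelebA-HQ they find that the eigenvalues fall from near one to near zero within a window of time, and that guidance works best in this window.

To interpret such a measurement, one needs to know what else could have been measured. Could an eigenvalue fade over many decades of noise, or stop at one half before falling again? More generally, *which curves can the diffusion spectrum trace?*

In this work, we answer this question through the *effective variance* of a mode, which is the variance a Gaussian coordinate would need in order to have the same eigenvalue. Effective variances never increase with the noise. Apart from the ordering of the modes, this is the only law that holds regardless of their indices. We then bound how long the leading effective variance can stay above the top principal variance of the data.

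The upper bounds come from writing the norm of a noisy feature as a power series in the noise variance. The converse comes from mixtures whose rare components vanish from the spectrum at prescribed times.

The contributions are:

- **A speed limit and its converse.** We characterize the values that eigenvalue curves can take (Theorems 4.2 and 4.3). Their average, which is used to locate guidance windows, can approximate any decreasing profile (Proposition 4.4).
- **An improved strong data processing inequality.** We determine the largest possible leading eigenvalue, given the Poincaré constant and the top principal variance, up to a factor of five (Theorem 5.1 and Proposition 5.2).
- **A second law for the leading mode.** It needs no Poincaré inequality and has the optimal exponent (Theorem 5.3 and Proposition 5.4).

All bounds are independent of the dimension.

## 2. Related Work

**Phase transitions in diffusion.** Transitions in the generative process have been studied through symmetry breaking (Raya & Ambrogioni, 2023), speciation and collapse (Biroli et al., 2024), and critical windows for mixtures (Li & Chen, 2024). Moreira et al. (2026) study the spectrum of $T_tT_t^*$. They prove that its nontrivial part vanishes at high noise for compactly supported data, and compute the linear modes of a Gaussian prior.

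**Contraction under Gaussian noise.** The leading nontrivial eigenvalue is the squared maximal correlation of the Gaussian channel, or equivalently its $\chi^2$ strong data processing constant. The best general bound we know under a Poincaré inequality is $C/(C+t)$ (Chen et al., 2022; Klartag & Ordentlich, 2024, Theorem 1.1). For log-concave priors, the latter paper also gives the lower bound $e^{-t/C}$, building on Klartag & Putterman (2021). By the recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture (see Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026), the optimal $C$ of a log-concave prior is comparable to $\rho$. The known upper bound is therefore tight up to constants in that class. Our largest gains lie outside it.

**Origins of the techniques.** The Hermite expansion in Lemma 4.1 is classical and is also used by Bizeul et al. (2026). The short proof of Theorem 4.2 adapts a termwise comparison used for i.i.d. sums by Dembo et al. (2001) and Johnson (2020, Proposition 5.2). Its conclusion resembles the single-crossing property of the minimum mean-square error (Guo et al., 2011). Applying the spectral gap to the gradient of an eigenfunction, and bounding the mean gradient by the covariance, is the idea behind the improved Lichnerowicz inequality of Klartag (2023). Repeatedly splitting derivative tensors into means and fluctuations appears in the KLS proofs. The threshold at which a rare component becomes invisible is familiar from sparse estimation (Donoho & Johnstone, 1994).

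To our knowledge, these works contain neither a characterization of eigenvalue curves nor the bounds of Section 5.

## 3. Preliminaries

**Forward process.** Let $X_0\sim p_0$ be a nonconstant random vector in $\mathbb R^d$ with finite second moment. Its covariance has eigenvalues $\rho_1\ge\rho_2\ge\cdots$, with $\rho_k=0$ for $k>d$. Rescaling the noisy sample does not change the spectrum, so we measure time by the inverse signal-to-noise ratio $t=(1-\bar\alpha)/\bar\alpha$ and write
$$X_t=X_0+\sqrt t\,Z,\qquad Z\sim\mathcal N(0,I).$$
The density of $X_t$ is $p_t=p_0*\gamma_t$, where $\gamma_t$ is the $\mathcal N(0,tI)$ density.

**Diffusion spectrum.** The operator $T_t:L^2(p_0)\to L^2(p_t)$ is $(T_tf)(y)=\mathbb E[f(X_0)\mid X_t=y]$, and its adjoint is $T_t^*\phi=\phi*\gamma_t$. Define
$$\lambda_k(t)=\sup_{\dim E=k}\ \inf_{0\ne\phi\in E}\frac{\|T_t^*\phi\|_{p_0}^2}{\|\phi\|_{p_t}^2},\tag{1}$$
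where $E$ ranges over subspaces of $L^2(p_t)$. For compactly supported priors, $T_t$ is compact and these are the eigenvalues of $T_tT_t^*$. Always $\lambda_1=1$, and $\lambda_2$ is the supremum of the quotient over centered $\phi$.

**Effective variance.** A Gaussian coordinate of variance $V$ has eigenvalue $V/(V+t)$. We therefore set
$$V_k(t)=\frac{t\,\lambda_k(t)}{1-\lambda_k(t)}\in[0,\infty].$$
Testing (1) on the constant and the top $k$ principal coordinates gives
$$V_{k+1}(t)\ge\rho_k.\tag{2}$$

**Poincaré inequality.** The prior satisfies a Poincaré inequality with constant $C$ if $\operatorname{Var}f(X_0)\le C\,\mathbb E|\nabla f(X_0)|^2$ for all smooth $f\in L^2(p_0)$. This forces $C\ge\rho_1$. The known bound $\lambda_2\le C/(C+t)$ reads $V_2\le C$. For tensors, squared norms and variances are summed over all entries.

## 4. The Possible Spectra of a Diffusion

The starting point is that the noise level enters the quotient (1) through a power series with nonnegative coefficients.

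**Lemma 4.1 (Hermite expansion).** *Let $\phi\in L^2(p_t)$ and $g=\phi*\gamma_t$. For $0<s\le t$, let $\phi_s=\phi*\gamma_{t-s}$, with $\phi_t=\phi$. Then $g$ is smooth, $T_s^*\phi_s=g$, and*
$$\|\phi_s\|_{p_s}^2=\sum_{j\ge0}\frac{s^j}{j!}\,\mathbb E|\nabla^jg(X_0)|^2.$$

### 4.1 The Speed Limit

**Theorem 4.2 (Speed limit).** *For every prior and every $k\ge2$, the function $V_k$ is nonincreasing. If the prior has compact support and $\lambda_k(t)>0$, then $V_k(s)>V_k(t)$ for all $s<t$.*

For a Gaussian prior, $V_2\equiv\rho_1$, so Gaussian data have the slowest possible transition. In general,
$$s<t,\quad\lambda_k(s)\le1-\varepsilon,\quad\lambda_k(t)\ge\varepsilon\quad\Longrightarrow\quad\frac ts\le\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^2.$$
No mode takes more than a factor of $81$ in signal-to-noise ratio to fall from $0.9$ to $0.1$. On the standard linear schedule with 1000 steps, a mode equal to $1/2$ at step 400 must make this fall between roughly steps 190 and 600, whatever the dataset.

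### 4.2 The Converse

**Theorem 4.3 (Characterization of eigenvalue curves).** *Let $0<t_1<\dots<t_J$, and let $\ell_{ij}\in(0,1)$ satisfy $\ell_{1j}>\dots>\ell_{nj}$ for each $j$. The following are equivalent.*

1. *There are a compactly supported prior and indices $k_1<\dots<k_n$ such that $\lambda_{k_i}(t_j)=\ell_{ij}$ for all $i,j$.*
2. *For each $i$, the sequence $t_j\ell_{ij}/(1-\ell_{ij})$ is strictly decreasing in $j$.*

*When $n=1$, the prior can be taken on the real line.*

Moreira et al. (2026) locate the guidance window with the mean of the leading $K$ eigenvalues. This mean has no speed limit.

**Proposition 4.4 (The normalized trace is unconstrained).** *Let $\ell:[a,b]\to[0,1]$ be continuous and nonincreasing, with $a>0$. For every $K\ge1$ and $\varepsilon>0$, some prior with $K+1$ atoms on the line satisfies*
$$\sup_{t\in[a,b]}\Big|\frac1K\sum_{k=2}^{K+1}\lambda_k(t)-\ell(t)\Big|\le\frac1K+\varepsilon.$$

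The observed phase transition thus has two parts. That each mode falls within a bounded window is automatic. That hundreds of modes fall in the *same* window is a property of the data.

## 5. The Leading Mode

The known bounds place $V_2(t)$ between $\rho_1$ and $C$. These can be far apart, for example on a curved manifold (Appendix B.3). We show that the gap between $V_2(t)$ and $\rho_1$ must close quickly.

### 5.1 Exponential Decay Under a Poincaré Inequality

**Theorem 5.1 (Improved contraction).** *Suppose $p_0$ satisfies a Poincaré inequality with constant $C$. Put $\tau=t/C$, $r=\rho_1/C$ and $u(y)=(1-y)^{r\tau}e^{-(1-r)\tau y}$. Then*
$$\lambda_2(t)\ \le\ 1-\tau\int_0^1u(y)\,dy\ \le\ e^{-t/C}+\frac{4\rho_1}{C+t}.\tag{3}$$
*The middle term equals $C/(C+t)$ when $\rho_1=C$ and is strictly smaller otherwise. Moreover, for every $k\ge1$,*
$$\rho_k\le V_{k+1}(t)\le\rho_k+(C-\rho_k)\eta,\qquad \eta:=1-\tau\,\frac{\int_0^1yu(y)\,dy}{\int_0^1u(y)\,dy}\le\frac2{2+\tau}.\tag{4}$$

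By (4), all effective variances lie within $2C^2/t$ of the principal variances. By (3), we also obtain a faster rate for the proximal sampler. Its transition operator is $T_t^*T_t$, so each step contracts the $\chi^2$ divergence by $\lambda_2(t)^2$. This improves the factor $(1+t/C)^{-2}$ of Chen et al. (2022) whenever $\rho_1<C$.

**Proposition 5.2 (Sharpness).** *For all $0<\rho\le C$, there is a prior on $\mathbb R^2$ with $\rho_1=\rho$ that satisfies a Poincaré inequality with constant $C$ and has*
$$\lambda_2(t)\ge\max\Big\{e^{-t/C},\ \frac{\rho}{\rho+t}\Big\}\qquad\text{for all }t>0.$$

Hence (3) is within a factor of five of the worst case for every $(t,\rho,C)$. As $\rho\to0$ with $C$ fixed, the worst case converges uniformly to $e^{-t/C}$.

### 5.2 Quadratic Decay Without a Poincaré Inequality

**Theorem 5.3 (Second speed limit).** *For every compactly supported prior, the function*
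$$\Psi(t)=\frac{t^2\lambda_2(t)}{(1-\lambda_2(t))^2}-\rho_1t=V_2(t)^2+t\,\big(V_2(t)-\rho_1\big)$$
*is nonincreasing. In particular, if $\lambda_2(s)\le1/2$, then*
$$\lambda_2(t)\le\frac{\rho_1}t+2\Big(\frac st\Big)^2\qquad\text{for all }t\ge s.\tag{5}$$

Theorem 4.2 alone gives only $s/(s+t)$ here. Theorem 5.3 also shows that the indices in Theorem 4.3 cannot be prescribed. Write $v_i=V_2(t_i)$ for $t_1<t_2<t_3$. Then $\Psi(t_2)\le\Psi(t_1)$ and $v_3\ge\rho_1$ give
$$(t_2-t_1)(v_2-v_3)\le(v_1-v_2)(t_1+v_1+v_2).$$
Once the leading mode has followed a Gaussian curve closely over an interval, it must stay close to that curve. Higher modes can leave it.

**Proposition 5.4 (The exponent two is optimal).** *There are finitely supported priors with $\rho_1\to0$ such that, for every $t>0$,*
$$\lambda_2(t)\to\mathbb E\tanh\Big(\frac1{8t^2}+\frac{G}{\sqrt8\,t}\Big),\qquad G\sim\mathcal N(0,1).$$
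*The limit is asymptotic to $1/(8t^2)$ as $t\to\infty$.*

## 6. Limitations

**Prescribed indices.** Theorem 4.3 chooses the indices, and they can be very large. We do not characterize the curves of a fixed index, even $k=2$.

**Exact constants.** The middle term of (3) is optimal at $r=1$ and as $r\to0$. Between these cases we prove optimality only up to a factor of five.

**Real data.** The realizing priors have very unequal mixture weights, so they show what is possible rather than what is typical. All results concern the exact operator, and a learned spectrum may violate them through estimation error.

## 7. Conclusion

Each mode of a diffusion has an effective variance that can only decrease with the noise, and every strictly decreasing pattern occurs. The leading mode approaches the top principal variance at a rate that does not depend on the dimension. For guidance, these results identify the alignment of the modes as the informative part of the spectral phase transition.

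## A. Theoretical Results

The proofs appear in the following order.

- **A.1** proves Lemma 4.1 and Theorem 4.2.
- **A.2** computes the spectrum of a mixture with rare components.
- **A.3** proves Theorem 4.3 and Proposition 4.4.
- **A.4** proves Theorem 5.1.
- **A.5** proves Theorem 5.3.

Given $\phi\in L^2(p_t)$ and $g=\phi*\gamma_t$, we write throughout
$$w_j=\frac{t^j}{j!}\,\mathbb E|\nabla^jg(X_0)|^2,\qquad W(z)=\sum_{j\ge0}w_jz^j.$$
Thus $w_0=\|T_t^*\phi\|^2$, and Lemma 4.1 says that $W(z)=\|\phi_{zt}\|^2$.

### A.1 The Speed Limit

**Proof of Lemma 4.1.** For $p_0$-almost every $x$, the variable $\phi(x+\sqrt tZ)$ is square integrable. For such an $x$ and any $h\in\mathbb R^d$,
$$g(x+\sqrt t\,h)=\mathbb E\big[\phi(x+\sqrt tZ)\,e^{\langle h,Z\rangle-|h|^2/2}\big].$$
By Cauchy–Schwarz, this converges absolutely and can be differentiated under the expectation. So $g$ is smooth on $\mathbb R^d$, and
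$$t^{|\alpha|/2}\partial^\alpha g(x)=\mathbb E[\phi(x+\sqrt tZ)H_\alpha(Z)],$$
where the Hermite polynomials satisfy $\mathbb EH_\alpha^2=\alpha!$. Parseval's identity gives
$$\mathbb E\,\phi(x+\sqrt tZ)^2=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}(\partial^\alpha g(x))^2=\sum_j\frac{t^j}{j!}|\nabla^jg(x)|^2.$$
Integrating in $x$ proves the case $s=t$. For $s<t$, Jensen's inequality gives $\phi_s\in L^2(p_s)$, and Fubini's theorem gives $\phi_s*\gamma_s=g$. Apply the first case to $\phi_s$. ∎

**Proof of Theorem 4.2.** Let $z=s/t<1$, and define the strictly increasing function $\Gamma(x)=x/(x+z(1-x))$ on $[0,1]$. If $\|\phi\|=1$ and $w_0>0$, then
$$\frac{\|T_s^*\phi_s\|^2}{\|\phi_s\|^2}=\frac{w_0}{W(z)}\ge\frac{w_0}{w_0+z(1-w_0)}=\Gamma(w_0).\tag{6}$$
Equality requires $w_j=0$ for all $j\ge2$. The map $\phi\mapsto\phi_s$ is injective on any subspace on which $T_t^*$ is injective. Hence (1) gives $\lambda_k(s)\ge\Gamma(\lambda_k(t))$, which is equivalent to $V_k(s)\ge V_k(t)$.

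Now assume compact support. An eigenfunction with eigenvalue one has $w_j=0$ for all $j\ge1$, so it is constant. Therefore $\lambda_k(t)<1$ for $k\ge2$.

Suppose $\lambda_k(t)>0$ and $\lambda_k(s)=\Gamma(\lambda_k(t))$. Minimize the left side of (6) over unit vectors in the span of the top $k$ eigenfunctions at time $t$. The minimum is at most $\lambda_k(s)$, so a minimizer $\phi$ has $w_0=\lambda_k(t)$ and $w_j=0$ for $j\ge2$. The first condition makes $\phi$ an eigenfunction with eigenvalue $\lambda_k(t)$, and the second makes it affine. But $\lambda_k(t)\phi=T_tg$ is bounded, since $g$ is bounded on the support of $p_0$. So $\phi$ is constant, contradicting $\lambda_k(t)<1$. ∎

### A.2 Rare Components

Fix $t$. For a random vector $\xi$ on a probability space $\Omega$, with $|\xi|\le R$, put
$$K_\xi(y,\omega)=\frac{\gamma_t(y-\xi(\omega))}{\sqrt{\mathbb E\gamma_t(y-\xi)}}.$$
The operator $L^2(\Omega)\to L^2(dy)$ with this kernel is the composition of conditional expectation given $\xi$, the operator $T_t$ for the law of $\xi$, and an isometry. It therefore has the same nonzero singular values as $T_t$.

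The expectation in the denominator is at least $(2\pi t)^{-d/2}e^{-(|y|+R)^2/(2t)}$. As in the compactness proof of Moreira et al. (2026), it follows that
$$K_\xi(y,\omega)^2\le c(R,t,d)\,e^{-|y|^2/(2t)+3R|y|/t}.\tag{7}$$
By dominated convergence, bounded pointwise convergence of $\xi$ implies Hilbert–Schmidt convergence of $K_\xi$, and hence convergence of every eigenvalue. By scaling, the eigenvalues of a compactly supported prior are also continuous in $t$.

**Lemma A.1 (Prescribed lifetimes).** *For $a=1,\dots,A$, let $\theta_a>0$, and let $\xi_a^N\to\xi_a$ pointwise as $N\to\infty$, with all these vectors uniformly bounded. Put*
$$\varepsilon_a=e^{-N^a},\qquad x_a=\sqrt{2\theta_aN^a}\;e_1.$$
*Set $\varepsilon_0=1$, $\theta_0=\infty$ and $x_0=\xi_0^N=\xi_0=0$. Let the prior be proportional to $\sum_{a=0}^A\varepsilon_a\operatorname{Law}(x_a+\xi_a^N)$.*

*For $t\notin\{\theta_1,\dots,\theta_A\}$, its eigenvalue $\lambda_k(t)$ converges to the $k$-th largest element of the union of the time-$t$ spectra of those $\xi_a$ with $\theta_a>t$. The union is taken with multiplicity and padded with zeros.*

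**Proof.** Let $f_a$ be the density of $x_a+\xi_a^N+\sqrt tZ$, and let $\pi_a=\varepsilon_af_a/\sum_b\varepsilon_bf_b$ be the posterior probability of component $a$. Realize the mixture on $\{0,\dots,A\}\times\Omega$, and identify its $L^2$ space isometrically with $\bigoplus_aL^2(\Omega)$. Block $a$ of its kernel $K$ is then
$$\sqrt{\pi_a(y)}\;K_{\xi_a^N}(y-x_a,\omega).$$

Fix $y$. The value $f_a(x_a+y)$ stays bounded away from zero and infinity. At the point $x_a+y$, we therefore have $\varepsilon_bf_b/(\varepsilon_af_a)\to0$ for $b>a$. For $b<a$, we have $|x_b|=o(|x_a|)$, so at the same point
$$\log\frac{\varepsilon_bf_b}{\varepsilon_af_a}=N^a\Big(1-\frac{\theta_a}t\Big)+o(N^a).$$
Consequently $\pi_a(x_a+y)\to\mathbf 1\{t<\theta_a\}$. By (7) and dominated convergence, block $a$ differs from $\mathbf 1\{t<\theta_a\}K_{\xi_a}(\cdot-x_a,\cdot)$ by $o(1)$ in Hilbert–Schmidt norm.

For $a\ne b$, we have $|x_a-x_b|\to\infty$, so (7) gives
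$$\sup_{\omega,\omega'}\int K_{\xi_a}(y-x_a,\omega)\,K_{\xi_b}(y-x_b,\omega')\,dy\to0.$$
Thus $K^*K$ converges in norm to $\bigoplus_a\mathbf 1\{t<\theta_a\}K_{\xi_a}^*K_{\xi_a}$, and its ordered eigenvalues converge. ∎

### A.3 Realizing Curves

**Proof of Theorem 4.3.** Theorem 4.2 shows that condition 1 implies condition 2. Assume condition 2. Then $v_{ij}=t_j\ell_{ij}/(1-\ell_{ij})$ is strictly decreasing in each index.

*Nearly Gaussian components.* Choose $\delta\in(0,1)$ so small that every array $c$ in the box
$$Q=\prod_{i,j}\big[(1-\delta)v_{ij},\,(1+\delta)v_{ij}\big]$$
is decreasing in each index. Let $\xi$ be a standard Gaussian conditioned on a bounded interval, chosen so that $\operatorname{Var}\xi>1/(1+\delta)$. A standard Gaussian conditioned on an interval satisfies a Poincaré inequality with constant one (Brascamp & Lieb, 1976).

For $v>0$, let $\beta(v,t)$ be the eigenvalue $\lambda_2(t)$ of $\sqrt v\,\xi$. It is continuous. It is also nondecreasing in $v$, because it equals the eigenvalue $\lambda_2(t/v)$ of $\xi$. Its effective variance lies in $[v\operatorname{Var}\xi,\,v]$, so
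$$\beta\big((1-\delta)v_{ij},t_j\big)<\ell_{ij}<\beta\big((1+\delta)v_{ij},t_j\big).\tag{8}$$
As $v$ ranges over the entries of arrays in $Q$ and $t$ over $t_1,\dots,t_J$, let $\beta_*>0$ be a lower bound for $\beta(v,t)$. Let $B$ be an upper bound for the sum of all eigenvalues of $\sqrt v\,\xi$ over the same range. It is finite by (7).

*The mixture.* Choose increasing integers $k_i$ with
$$k_i>1+nJ+\frac J{\beta_*}\sum_{i'<i}B^{k_{i'}}.\tag{9}$$
In $\mathbb R^{k_n}$, let component $(i,j)$ have $k_i$ independent coordinates distributed as $\sqrt{c_{ij}}\,\xi$, with the remaining coordinates zero. Give it a lifetime in $(t_j,t_{j+1})$, where $t_{J+1}=\infty$. Enumerate the components in any order and form the mixture of Lemma A.1.

The operator of component $(i,j)$ is a tensor power. Its largest nontrivial eigenvalue is $\beta(c_{ij},t)$, with multiplicity at least $k_i$. At each of the times $t_1,\dots,t_J$, its eigenvalues sum to at most $B^{k_i}$.

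*Counting eigenvalues.* Fix $i,j$ and put $b=\beta(c_{ij},t_j)$. At time $t_j$, the surviving components are the atom at the origin and those $(i',j')$ with $j'\ge j$. The limiting spectrum contains $b$ at least $k_i$ times.

The atom, and each survivor with $i'\ge i$, has only one eigenvalue above $b$. A survivor with $i'<i$ has at most $B^{k_{i'}}/\beta_*$ such eigenvalues. By (9), fewer than $k_i$ eigenvalues exceed $b$. Hence
$$\lambda_{k_i}(t_j)\to\beta(c_{ij},t_j)\qquad(N\to\infty).\tag{10}$$

*Exact interpolation.* Lemma A.1 allows the array $c$ to vary with $N$ along any convergent sequence, so (10) is uniform on the compact box $Q$. For large $N$, (8) then shows that the continuous function $F_{ij}(c)=\lambda_{k_i}(t_j)-\ell_{ij}$ is negative on the lower $(i,j)$ face of $Q$ and positive on the upper one. The Poincaré–Miranda theorem states that a continuous map on a box with these signs has a zero. This gives condition 1.

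*One curve on the line.* For $n=1$, use instead $2^{j-1}$ one-dimensional components with the law of $\sqrt{c_{1j}}\,\xi$, each with a lifetime in $(t_j,t_{j+1})$. At time $t_j$, the limiting spectrum begins with $1+2^J-2^{j-1}$ ones, followed by at least $2^{j-1}$ copies of $\beta(c_{1j},t_j)$. So (10) holds with $k_1=2^J+1$, and the interpolation step is unchanged. ∎

**Proof of Proposition 4.4.** Choose a grid $a=t_1<\dots<t_J=b$ on which consecutive values of $\ell$ differ by at most $\varepsilon/2$. Choose $K$ lifetimes off the grid so that exactly $\lfloor K\ell(t_j)\rfloor$ of them exceed $t_j$. Apply Lemma A.1 with all components point masses. The normalized trace at $t_j$ converges to $\lfloor K\ell(t_j)\rfloor/K$, and for large $N$ it is within $\varepsilon/2$ of this value for every $j$. Both the trace and $\ell$ are nonincreasing, which gives the bound between grid points. ∎

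### A.4 Exponential Decay

We first refine the Poincaré inequality by treating the mean gradient separately. In this subsection, expectations and variances of functions are taken under $p_0$.

**Lemma A.2.** *Assume a Poincaré inequality with constant $C$. Let $f$ be smooth with $f,\nabla f\in L^2(p_0)$. Put $a=\mathbb E\nabla f$, and suppose $\operatorname{Var}\langle a,X_0\rangle\le\rho|a|^2$ with $\rho\ge0$. Then, for every $\eta\in(0,1]$,*
$$\operatorname{Var}f\le\big(\rho+(C-\rho)\eta\big)\Big(|a|^2+\frac{\operatorname{Var}\nabla f}{\eta}\Big).$$

**Proof.** Assume $\operatorname{Var}f>0$ and put $h=(f-\mathbb Ef)/\sqrt{\operatorname{Var}f}$. Write $f=L+f_0$ with $L(x)=\langle a,x\rangle$, and let $\sigma^2=\mathbb E|\nabla f_0|^2=\operatorname{Var}\nabla f$. Define $\alpha,\beta$ by
$$\mathbb E[hL]=\alpha|a|,\qquad\mathbb E[hf_0]=\beta\sigma.$$
If $a=0$, take $\alpha=0$. If $\sigma=0$, then $f_0$ is almost surely constant, and we take $\beta=0$.

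Cauchy–Schwarz gives $\alpha^2\le\rho$. Since $\mathbb E\nabla f_0=0$, the Poincaré inequality for $xL+yf_0$ gives
$$(x\alpha|a|+y\beta\sigma)^2\le C\,(x^2|a|^2+y^2\sigma^2)\qquad\text{for all }x,y\in\mathbb R.$$
Hence $\alpha^2+\beta^2\le C$, and so $\alpha^2+\eta\beta^2\le(1-\eta)\rho+\eta C$. The lemma now follows from
$$\operatorname{Var}f=(\alpha|a|+\beta\sigma)^2\le(\alpha^2+\eta\beta^2)\big(|a|^2+\sigma^2/\eta\big).\qquad∎$$

**Proof of Theorem 5.1.** Rescale so that $C=1$, $t=\tau$ and $\rho_1=r\in(0,1]$. We apply Lemma A.2 to every derivative of $g$, with weights chosen so that the inequalities telescope.

*The weights.* Put $q_0=1$ and
$$q_j=\int_0^1\frac{y^{j-1}}{(j-1)!}\,u(y)\,dy\quad(j\ge1).$$
For $j\ge0$, put
$$\eta_j=1-\frac{tq_{j+1}}{q_j},\qquad c_j=r+(1-r)\eta_j.$$
We have $u(0)=1$, $u(1)=0$, and $u'<-tu$ on $(0,1)$. Therefore
$$tq_{j+1}<-\int_0^1\frac{y^j}{j!}\,u'(y)\,dy=q_j,$$
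so $0<\eta_j<1$ and $r\le c_j\le1$.

Next, $((1-y)u)'=-(1+t-(1-r)ty)\,u$. Multiplying by $y^{j-1}/(j-1)!$ and integrating by parts gives, for $j\ge1$,
$$q_{j-1}=(j+t)q_j-j(1-r)t\,q_{j+1}=(t+jc_j)\,q_j.$$
With $G_j=1/\eta_j-1$, this says
$$\eta_{j-1}=\frac{jc_j}{t+jc_j},\qquad G_{j-1}=\frac t{jc_j}.\tag{11}$$
In particular, the quantity $\eta=\eta_1$ in (4) is at most $2/(2+t)$.

*Telescoping.* Let $\phi\in L^2(p_t)$. By Lemma 4.1, all derivatives of $g$ lie in $L^2(p_0)$. Apply Lemma A.2 with $\rho=r$ and weight $\eta_j$ to each entry of $\nabla^{j-1}g$, and sum over the entries:
$$\operatorname{Var}\nabla^{j-1}g\le c_j\big(\mathbb E|\nabla^jg|^2+G_j\operatorname{Var}\nabla^jg\big).$$
Put $B_j=\frac{t^j}{j!}G_j\operatorname{Var}\nabla^jg$. Multiplying by $t^j/(j!\,c_j)$ and using (11) gives
$$B_{j-1}\le w_j+B_j.$$
Also $B_j\le G_jw_j\le tw_j/r\to0$. Hence $B_1\le\sum_{j\ge2}w_j$.

*The $k$-th mode.* Suppose that $\phi$ is centered and that $\mathbb E\nabla g$ is orthogonal to the top $\min(k-1,d)$ principal directions. These are at most $k$ linear conditions, so every subspace of dimension $k+1$ contains such a $\phi$ of norm one. Apply Lemma A.2 to $g$ with $\rho=\rho_k$ and weight $\eta_1$. Writing $c=\rho_k+(1-\rho_k)\eta_1$, we obtain
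$$tw_0\le c\,(w_1+B_1)\le c\,(1-w_0).$$
Thus $\lambda_{k+1}(t)\le c/(c+t)$, which together with (2) proves (4). For $k=1$ we have $c=c_1$, and (11) gives $\lambda_2(t)\le\eta_0=1-tq_1$. This is the first inequality in (3).

*Comparison with the known bound.* Since $e^{-y}>1-y$ on $(0,1)$, we have $u(y)\ge(1-y)^t$, strictly when $r<1$. So $1-tq_1\le1/(1+t)$, with equality exactly when $r=1$.

*The simplified bound.* Let $F(y)=-\log(1-y)-y$, so that $u(y)=e^{-ty}e^{-rtF(y)}$. Then
$$1-tq_1-e^{-t}=t\int_0^1e^{-ty}\big(1-e^{-rtF(y)}\big)\,dy\le rt^2\int_0^1F(y)\,e^{-ty}\,dy.$$
The function $F(y)/y^2$ increases, $e^{-ty}$ decreases, and $\int_0^1F=1/2$. Chebyshev's integral inequality for the measure $3y^2dy$ therefore bounds the last integral by $\frac32I$, where $I=\int_0^1y^2e^{-ty}dy$. Finally, $t^3I\le2$ and $t^2I\le4e^{-2}<2/3$. Hence $\frac32rt^2I\le4r/(1+t)$, which completes (3). ∎

### A.5 Quadratic Decay

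**Proof of Theorem 5.3.** Fix $t$. Let $\lambda=\lambda_2(t)\in(0,1)$, and let $\phi$ be a centered unit eigenfunction, so that $w_0=\lambda$ and $T_tg=\lambda\phi$. Both $\phi$ and $\nabla\phi$ are bounded, because $g$ is bounded on the support and
$$\nabla T_tg(y)=t^{-1}\operatorname{Cov}\big(g(X_0),X_0\mid X_t=y\big).$$
In particular, $\nabla g=T_t^*\nabla\phi$. Put
$$H(x)=\frac x{(1-x)^2},\qquad m=t\,|\mathbb E\nabla\phi(X_t)|^2,\qquad M=t\,\mathbb E|\nabla\phi(X_t)|^2.$$
Lemma 4.1, applied to the entries of $\nabla\phi$, gives $M=\sum_jjw_j=W'(1)$.

*The spectral gap for the gradient.* By the definition of $\lambda_2$, we have $\operatorname{Var}\nabla g(X_0)\le\lambda\operatorname{Var}\nabla\phi(X_t)$. That is, $w_1-m\le\lambda(M-m)$. Since $\sum_{j\ge1}w_j=1-\lambda$, we also have $M\ge2(1-\lambda)-w_1$. Together these give
$$(1+\lambda)M\ge(1-\lambda)(2-m).\tag{12}$$

*The mean gradient.* Let $b=\mathbb E[g(X_0)X_0]$. As $g$ is centered, $|b|^2\le\rho_1\lambda$. Conditioning on $X_0$ and on $X_t$ gives
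$$\mathbb E[\phi(X_t)X_0]=b=\mathbb E[g(X_0)X_t]=\lambda\,\mathbb E[\phi(X_t)X_t].$$
By Gaussian integration by parts,
$$t\,\mathbb E\nabla\phi(X_t)=\mathbb E[\phi(X_t)(X_t-X_0)]=(1/\lambda-1)\,b.$$
Therefore
$$m\le\frac{\rho_1}{tH(\lambda)}.\tag{13}$$

*Monotonicity.* For $0<z\le1$, the function $\phi_{zt}$ is centered, so $\lambda_2(zt)\ge\lambda/W(z)$. As $H$ is increasing,
$$\Psi(zt)\ge z^2t^2H\big(\lambda/W(z)\big)-\rho_1zt,$$
with equality at $z=1$. By (12) and (13), the left derivative of the right side at $z=1$ is
$$2t^2H(\lambda)-t^2\,\frac{\lambda(1+\lambda)M}{(1-\lambda)^3}-\rho_1t\ \le\ t^2H(\lambda)\,m-\rho_1t\ \le\ 0.$$
So the upper left Dini derivative of $\Psi$ is nonpositive at every $t$. Since $\Psi$ is continuous by Appendix A.2, it is nonincreasing. Inequality (5) follows from $\lambda_2\le H(\lambda_2)$ and $H(1/2)=2$. ∎

## B. Illustrative Examples

### B.1 An Atom with an Exponential Tail

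**Proof of Proposition 5.2.** By scaling, take $C=4$. Let $U$ have law $(1-p)\delta_0+p\operatorname{Exp}(1)$ with $0<p\le\min(1,\rho/2)$. Then $\operatorname{Var}U\le2p\le\rho$.

For smooth $h$ with $h(0)=0$, integration by parts gives $\int_0^Lh^2e^{-x}dx\le2\int_0^Lhh'e^{-x}dx$. By Cauchy–Schwarz, $\int_0^\infty h^2e^{-x}dx\le4\int_0^\infty h'^2e^{-x}dx$. Hence
$$\operatorname{Var}f(U)\le\mathbb E\big(f(U)-f(0)\big)^2\le4\,\mathbb Ef'(U)^2.$$

Take $\phi(y)=e^{\beta y}$ with $0<\beta<1/2$. Then
$$\|T_t^*\phi\|^2=e^{\beta^2t}\,\mathbb Ee^{2\beta U},\qquad\|\phi\|^2=e^{2\beta^2t}\,\mathbb Ee^{2\beta U}.$$
As $\beta\uparrow1/2$, both norms diverge while the common mean of $\phi$ and $T_t^*\phi$ stays bounded. The ratio of their variances therefore tends to $e^{-t/4}$.

Now append an independent $\mathcal N(0,\rho)$ coordinate. The Poincaré inequality with constant $4$ tensorizes, the top principal variance becomes $\rho$, and (2) gives $\lambda_2(t)\ge\rho/(\rho+t)$. ∎

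### B.2 A Bit Stored in the Norm

**Proof of Proposition 5.4.** Let $X_0=aS\xi$, where $a=d^{-1/4}$, $S$ is uniform on $\{0,1\}$, and $\xi$ is independent and uniform on $\{\pm1\}^d$. Then $\rho_1=a^2/2\to0$.

Write a centered unit function as $f=\alpha(2S-1)+f_1$ with $\mathbb E[f_1\mid S]=0$. Revealing $S$ can only increase the norm of a conditional expectation. Given $S=0$, the function $f_1$ vanishes. Given $S=1$, the channel is a product of $d$ binary channels. Therefore
$$\|T_tf_1\|^2\le\mathbb E\tanh^2\big(a(a+\sqrt t\,G)/t\big)\le\frac{a^2(a^2+t)}{t^2}\to0.$$
It follows that $\lambda_2(t)-\|T_t(2S-1)\|^2\to0$.

Under $S=0$, the likelihood ratio of $S=1$ against $S=0$ is
$$L=\prod_{i=1}^de^{-b^2/2}\cosh(bZ_i),\qquad b^2=\frac1{t\sqrt d}.$$
Using $\mathbb EL=1$, we get
$$\|T_t(2S-1)\|^2=\mathbb E\frac{(L-1)^2}{2(L+1)}=\mathbb E\frac{1-L}{1+L}=\mathbb E\tanh\big(-\tfrac12\log L\big).$$
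Since $\log\cosh x=x^2/2-x^4/12+O(x^6)$, the central limit theorem and the law of large numbers give
$$\log L\Rightarrow\mathcal N\Big(-\frac1{4t^2},\ \frac1{2t^2}\Big).$$
This proves the stated limit. Its asymptotics follow from $\tanh x=x+O(|x|^3)$. ∎

### B.3 A Curved Manifold

Let $\theta$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, with $n\ge3$, and let $X_0=\theta\theta^\top/\sqrt{2n}$. The map $\theta\mapsto X_0$ is a local isometry. Functions of $X_0$ are even functions of $\theta$, and on these the spherical Laplacian has spectral gap $2$. So we may take $C=1/2$.

The total variance is $(n-1)/2$. By rotation invariance, it is spread evenly over the $(n+2)(n-1)/2$ dimensions of traceless symmetric matrices, so $\rho_1=1/(n+2)$. Theorem 5.1 gives
$$\lambda_2(t)\le e^{-2t}+\frac8{(n+2)(1+2t)}.$$
At $t=\frac12\log n$, this is $O(1/n)$, whereas the bound $C/(C+t)$ equals $1/(1+\log n)$.
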